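# A Short Proof of the Null Limits of the Kernel Fisher Discriminant Test for Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Li & Song (2024): their studentized kernel Fisher discriminant statistic is asymptotically standard normal under the null when the regularization vanishes slowly enough. One resolvent identity removes the estimated covariance operator, and one Lindeberg replacement identifies the limit. The same argument gives the weighted chi-square limit under fixed regularization. The rate condition is unchanged, and two of the original assumptions are dropped. The boundedness used in the original proof is relaxed to a moment condition, and an example shows that its fourth moment on the errors cannot be lowered.

**Keywords:** Specification Testing, RKHS, KFDA, Regularization, Lindeberg Replacement

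**JEL Classification:** C12, C52

## 1. Introduction

A specification test is easiest to use when its critical values come from a normal table. Li & Song (2024) obtain such a test for regression models from kernel Fisher discriminant analysis (KFDA). They embed the residuals in a reproducing kernel Hilbert space (RKHS) and standardize the mean by a regularized covariance operator. Their main result, Theorem 5, states that the studentized statistic is asymptotically pivotal as the regularization parameter $\gamma_n$ tends to zero. Their Theorem 2 treats fixed $\gamma_n$.

Two routes to such a normal limit appear in the KFDA literature. Harchaoui et al. (2008), who treat the two-sample problem, verify the conditions of a martingale central limit theorem. Li & Song (2024) use seven auxiliary lemmas on operators and eigenvalues, then truncate a spectral expansion and apply the Berry–Esseen inequality. Both papers assume that the square roots of the covariance eigenvalues are summable.

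We take a shorter route, with the following features.

**No perturbation series.** A single identity controls both the estimated centering and the estimated scale. Individual eigenvalues are never compared.

**One argument for both regimes.** We replace the observations by Gaussian vectors, one at a time, directly in the RKHS. There is no truncation, no separate treatment of diagonal terms, and no appeal to a central limit theorem.

**Fewer assumptions.** Summability of the square roots of the eigenvalues is not needed, nor is strict positive definiteness of the kernel. Nonlinear models and arbitrary $\sqrt n$-consistent estimators are covered.

The original statement has to be made precise in two places, because it is false if either is read literally. These are the formula for the projection (Section 3.1) and the meaning of bounded errors (Section 4.3). We do not revisit the results on power or the bootstrap.

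Section 2 fixes notation, and Section 3 defines the statistic. Section 4 states the results. Section 5 relates the proof to earlier work, and Section 6 concludes. Appendix A contains the proofs, which rest on three short lemmas proved in Appendix B.

## 2. Mean Elements and Covariance Operators

### 2.1. Operator Notation

Let $\mathcal H$ be the separable RKHS of a bounded measurable kernel $k$. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $(u\otimes v)f=\langle v,f\rangle u$. For a trace-class operator $D$, define the norm

$$\|D\|_*:=\|D\|_{HS}+|\operatorname{Tr}D|.$$

Then $\|u\otimes v\|_*\le2\|u\|\|v\|$. We also use three standard facts:

- $|\operatorname{Tr}(DD')|\le\|D\|_{HS}\|D'\|_{HS}$.
- Multiplication by an operator of norm at most one does not increase $\|\cdot\|_{HS}$.
- Inversion reverses the order $\preceq$ between positive invertible operators.

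Sample averages are denoted by $\mathbb E_n$. For i.i.d. square-integrable elements of any separable Hilbert space, expanding the square gives $\mathbb E\|\mathbb E_n\zeta-\mathbb E\zeta\|^2\le\mathbb E\|\zeta\|^2/n$. Hence

$$\|\mathbb E_n\zeta-\mathbb E\zeta\|=O_p(n^{-1/2}).\tag{1}$$

### 2.2. The Projected Mean Element and Covariance Operator

Let $Z_i=(Y_i,X_i)$, $i=1,\dots,n$, be i.i.d. For a model $\mathcal M_\theta$ with $\theta\in\Theta\subset\mathbb R^q$, put

$$\varepsilon(\theta)=Y-\mathcal M_\theta(X),\qquad g(\theta)=\nabla_\theta\varepsilon(\theta).$$

The gradient depends on the data only through $X$. We write $\varepsilon,g$ for the values at $\theta_0$ and $\hat\varepsilon,\hat g$ for the values at an estimator $\hat\theta$. The null hypothesis is

$$H_0:\ \mathbb E(\varepsilon\mid X)=0.$$

The projected kernel is the residual from regressing $k(X,\cdot)$ on $g$:

$$\phi:=k_p(X,\cdot)=k(X,\cdot)-Bg,\qquad B=\mathbb E\big(k(X,\cdot)g^\top\big)\Gamma^{-1},\qquad\Gamma=\mathbb E(gg^\top).$$

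Here $B$ maps $\mathbb R^q$ to $\mathcal H$. Set

$$\xi=\varepsilon\phi,\qquad\mu_{p,n}=\mathbb E_n\xi,\qquad\Sigma_p=\mathbb E(\xi\otimes\xi).$$

Under $H_0$ we have $\mathbb E\xi=0$. The eigenvalues of $\Sigma_p$ are denoted by $\{\lambda_j\}_{j\ge1}$.

## 3. The KFDA Statistic

### 3.1. Definition of the Statistic

The sample projection is

$$\hat\phi_i=k(X_i,\cdot)-\hat B\hat g_i,\qquad\hat B=\mathbb E_n\big(k(X,\cdot)\hat g^\top\big)\hat\Gamma^{-1},\qquad\hat\Gamma=\mathbb E_n(\hat g\hat g^\top).\tag{2}$$

Let $\hat\mu_p=\mathbb E_n(\hat\varepsilon\hat\phi)$ and $\hat\Sigma_p=\mathbb E_n(\hat\varepsilon^2\hat\phi\otimes\hat\phi)$. For a positive semidefinite trace-class operator $S$ and $\gamma>0$, let

$$d_r(S,\gamma)=\Big\{\sum_j\Big(\frac{\lambda_j(S)}{\lambda_j(S)+\gamma}\Big)^r\Big\}^{1/r},\qquad r=1,2.$$

The statistic and its studentized form are

$$\hat Q_n(\gamma)=n\big\|(\hat\Sigma_p+\gamma I)^{-1/2}\hat\mu_p\big\|^2,\qquad\hat T_n(\gamma)=\frac{\hat Q_n(\gamma)-d_1(\hat\Sigma_p,\gamma)}{\sqrt2\,d_2(\hat\Sigma_p,\gamma)}.$$

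They may be defined arbitrarily when $\hat\Gamma$ is singular or the denominator is zero.

*Remark.* Equation 8 of Li & Song (2024) is printed with the residual inside the projection:

$$\hat\varepsilon_ik(X_i,\cdot)-\hat g_i^\top\hat\Gamma^{-1}\mathbb E_n\big(\hat g\hat\varepsilon k(X,\cdot)\big).$$

If the model has an intercept, then $c^\top\hat g_i=1$ for some $c$ and all $i$, so $\hat\Gamma^{-1}\mathbb E_n\hat g=c$. The display then averages to exactly zero, and $\hat Q_n$ would vanish identically. Equation 2 is the form that their analysis requires, since it treats $k_p(X,\cdot)$ as a feature multiplied by the residual. It is also the projection of Escanciano & Goh (2014), Sant'Anna & Song (2019), and Li & Song (2025, Section 4.1).

### 3.2. The Estimation Effects

> **Assumption 1.** The point $\theta_0$ is interior to $\Theta$, and $\|\hat\theta-\theta_0\|=O_p(n^{-1/2})$. The function $\varepsilon(\theta)$ is twice continuously differentiable, and $\Gamma$ is nonsingular.

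> **Assumption 2.** For some closed ball $\Theta_0\subset\Theta$ centered at $\theta_0$, the variables
> $$G=1+\sup_{\Theta_0}\|g(\theta)\|,\qquad h=\sup_{\Theta_0}\|\nabla_\theta g(\theta)\|,\qquad V=(1+|\varepsilon|)G$$
> satisfy $\mathbb E(V^4+V^2h)<\infty$.

Assumption 1 is contained in Assumptions 1.1 and 1.2 of Li & Song (2024). Their Theorem 2 and their proof of Theorem 5 also take $\varepsilon$ and $g$ to be bounded (see Section 4.3). In that case Assumption 2 reduces to $\mathbb Eh<\infty$, which is part of their Assumption 1.2.

For a linear model, Assumption 2 says that $\mathbb E[(1+\varepsilon^4)(1+\|X\|^4)]<\infty$. It therefore also covers the unbounded null designs in their simulations.

**Lemma 1.** Under $H_0$ and Assumptions 1 and 2,

$$\|\hat\Sigma_p-\Sigma_p\|_*=O_p(n^{-1/2}),\qquad\|\hat\mu_p-\mu_{p,n}\|=O_p(n^{-3/4}).$$

*Proof:* See Section A.1. □

## 4. Asymptotic Results

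Throughout, $W_1,W_2,\dots$ are independent standard normal variables.

### 4.1. Fixed Regularization

**Theorem 1 (Weighted Chi-Square Limit).** Under $H_0$ and Assumptions 1 and 2, for every fixed $\gamma>0$,

$$\hat Q_n(\gamma)\xrightarrow{d}\sum_{j\ge1}\frac{\lambda_j}{\lambda_j+\gamma}W_j^2.$$

*Proof:* See Section A.2. □

### 4.2. Vanishing Regularization

**Theorem 2 (Normal Limit).** Let $H_0$ and Assumptions 1 and 2 hold, and let $\Sigma_p$ have infinitely many positive eigenvalues. If

$$\gamma_n+d_2^{-1}(\Sigma_p,\gamma_n)\,d_1(\Sigma_p,\gamma_n)\,\gamma_n^{-1}n^{-1/2}\to0,\tag{3}$$

then $\hat T_n(\gamma_n)\xrightarrow{d}\mathcal N(0,1)$.

*Proof:* See Section A.2. □

*Remark.* These are Theorems 2 and 5 of Li & Song (2024), with two hypotheses removed: integral strict positive definiteness of $k$ (their Assumption 1.3) and $\sum_j\lambda_j^{1/2}<\infty$ (their Assumption 1.4(i)).

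### 4.3. The Moment Condition

Li & Song (2024) phrase boundedness as $\varepsilon=O_p(1)$, which every random variable satisfies. The proof of their Lemma 7 uses it as a deterministic bound, replacing $\varepsilon^4$ by a constant inside an expectation. The next result shows that a real restriction is necessary. It is not used in proving the theorems.

**Proposition 1.** There is a correctly specified linear model with a bounded regressor, together with a bounded kernel and a sequence $\gamma_n$, such that:

1. Assumptions 1.1–1.4 of Li & Song (2024) and Equation 3 hold.
2. $\mathbb E|\varepsilon|^\nu<\infty$ for every $0<\nu<4$.
3. $\hat T_n(\gamma_n)\to\infty$ in probability along a subsequence.

*Proof:* See Section A.3. □

For such a model, Assumption 2 is exactly $\mathbb E\varepsilon^4<\infty$. Theorem 2 therefore fails if the exponent four is replaced by any smaller one.

## 5. Discussion

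### 5.1. Proofs Based on Truncation

Li & Song (2024) control $d_1$ and $d_2$ through a Neumann series, a multi-index trace formula, and a trace-norm bound on the covariance error. That last bound is where $\sum_j\lambda_j^{1/2}<\infty$ enters. Lemma 2 below needs only the Hilbert–Schmidt norm and the trace of the error, and Equation 1 controls both.

Their final step keeps $m$ spectral directions and lets $n\to\infty$ before $m\to\infty$. Any $m$ fixed directions carry at most a fraction $m/d_2^2\to0$ of the normalizing variance, so this step needs a further argument that is uniform in $m$. Lemma 3 treats all directions at once.

### 5.2. Proofs Based on Martingales

The closest earlier result is Theorem 3 of Harchaoui et al. (2008), from which the studentization and Equation 3 originate. Its proof applies Hall & Heyde (1980, Theorem 3.2). This requires showing that a random conditional variance converges and that the largest increment is negligible.

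Balogoun et al. (2018) and Manfoumbi Djonguet & Nkiet (2022) follow the same route for other kernel tests, and Peng & Schick (2018) use martingales for general quadratic forms. In a replacement argument the conditional variances cancel exactly between the two samples, so their convergence never has to be proved.

### 5.3. Origins of the Tools

The techniques used here are classical. The replacement method is due to Lindeberg (1922), and Rotar' (1979) developed invariance principles for multilinear forms. Xu et al. (2014, Theorem 2.2) approximate the squared norm of a high-dimensional mean by a weighted chi-square sum, which covers normal and non-normal limits together. Lemma 3 is a characteristic-function variant of their result, set in a Hilbert space and using four moments instead of $4+2\delta$.

Comparisons of regularized inverses, as in Lemma 2, are standard in kernel ridge regression; see Caponnetto & De Vito (2007). Lemma 4 is the usual dyadic chaining argument (Dudley, 1967). It accounts for the dependence of the projection on $\hat\theta$, which Li & Song (2024) leave implicit. It is not needed for models linear in $\theta$.

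### 5.4. Other Pivotal Statistics

Carrasco & Florens (2000) obtain a normal limit for a regularized overidentification statistic with a continuum of moment conditions. Sang et al. (2026) obtain one for a regression test whose operator is estimated from an independent sample of covariates. They assume polynomial eigenvalue decay and uniformly bounded eigenfunctions. Neither statistic coincides with $\hat T_n$.

## 6. Conclusion

Both null limits of the KFDA regression test follow from two comparisons. The first replaces the estimated quantities by their population versions, and the second replaces the observations by Gaussian vectors. Equation 3 makes both errors small relative to $d_2$. What remains is a weighted sum of independent chi-square variables, which is asymptotically normal when $d_2\to\infty$.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

*Proof:* We work on the event that $\hat\theta\in\Theta_0$, whose probability tends to one. Write $x_i\lesssim y_i$ if $x_i\le K_ny_i$ for all $i\le n$, where $K_n=O_p(1)$ does not depend on $i$.

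Let $\rho_i=\hat\varepsilon_i-\varepsilon_i-\hat g_i^\top(\hat\theta-\theta_0)$. Taylor's theorem gives

$$|\hat\varepsilon_i-\varepsilon_i|\lesssim n^{-1/2}G_i,\qquad\|\hat g_i-g_i\|\lesssim n^{-1/2}h_i,\qquad|\rho_i|\lesssim n^{-1}h_i.$$

Since $\mathbb E(Gh)<\infty$, replacing $\hat g$ by $g$ changes the two averages in Equation 2 by $O_p(n^{-1/2})$. Since $\mathbb EG^4<\infty$, Equation 1 applies to the resulting averages. As $\Gamma$ is nonsingular, $\|\hat B-B\|=O_p(n^{-1/2})$. Now

$$\hat\phi_i-\phi_i=-(\hat B-B)g_i-\hat B(\hat g_i-g_i),\tag{4}$$

so $\|\hat\phi_i-\phi_i\|\lesssim n^{-1/2}(G_i+h_i)$. Also, $\|\phi_i\|+\|\hat\phi_i\|\lesssim G_i$ by definition.

*The covariance operator.* Changing one factor at a time,

$$\begin{aligned}\big\|\hat\varepsilon_i^2\hat\phi_i\otimes\hat\phi_i-\varepsilon_i^2\phi_i\otimes\phi_i\big\|_*&\lesssim n^{-1/2}\big\{(|\varepsilon_i|+G_i)G_i^3+\varepsilon_i^2G_i(G_i+h_i)\big\}\\&\lesssim n^{-1/2}(V_i^4+V_i^2h_i).\end{aligned}$$

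Averaging gives $\|\hat\Sigma_p-\mathbb E_n(\xi\otimes\xi)\|_*=O_p(n^{-1/2})$. Next, $\|\xi\|$ is at most a constant times $V$, so $\mathbb E\|\xi\|^4<\infty$. Equation 1, applied to $\xi\otimes\xi$ and to its trace $\|\xi\|^2$, gives $\|\mathbb E_n(\xi\otimes\xi)-\Sigma_p\|_*=O_p(n^{-1/2})$.

*The mean element.* Equation 2 implies $\mathbb E_n(\hat\phi\hat g^\top)=0$, so $\hat\mu_p=\mathbb E_n\{(\varepsilon+\rho)\hat\phi\}$. By Equation 4,

$$\hat\mu_p-\mu_{p,n}=\mathbb E_n(\rho\hat\phi)-(\hat B-B)\mathbb E_n(\varepsilon g)-\hat B\,\mathbb E_n\{\varepsilon(\hat g-g)\}.$$

The first term is $O_p(n^{-1})$ because $\mathbb E(Gh)<\infty$. So is the second, by Equation 1 and $\mathbb E(\varepsilon g)=0$. The third is zero for linear models. In general it is $O_p(n^{-3/4})$, by Markov's inequality and Lemma 4 with $\tau=Mn^{-1/2}$ and $M$ arbitrarily large. □

### A.2 Proof of Theorem 1 and Theorem 2

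*Proof:* If $\Sigma_p=0$ in Theorem 1, then $\mu_{p,n}=0$ almost surely, and Lemma 1 gives $\hat Q_n\le n\gamma^{-1}\|\hat\mu_p\|^2=o_p(1)$. So assume $\Sigma_p\ne0$.

Take $\gamma_n=\gamma$ in Theorem 1. Write $d_r=d_r(\Sigma_p,\gamma_n)$, $\hat d_r=d_r(\hat\Sigma_p,\gamma_n)$, and

$$R=(\Sigma_p+\gamma_nI)^{-1},\qquad\kappa_n=\gamma_n^{-1}n^{-1/2}.$$

In both theorems, there is a constant $c>0$ such that

$$d_1\ge d_2\ge c,\qquad\kappa_nd_1=o(d_2),\qquad\text{and hence }\kappa_n\to0.\tag{5}$$

*Step 1: removing the estimates.* By Lemma 1, $\delta:=\|\hat\Sigma_p-\Sigma_p\|_*/\gamma_n=O_p(\kappa_n)$. Lemma 2(i) then gives

$$\hat d_1-d_1=o_p(d_2),\qquad\hat d_2-d_2=o_p(d_2).\tag{6}$$

Let $Q_n=n\|R^{1/2}\mu_{p,n}\|^2$ and $\tilde Q_n=n\|R^{1/2}\hat\mu_p\|^2$. We have $\mathbb EQ_n=\operatorname{Tr}(R\Sigma_p)=d_1$, so $Q_n=O_p(d_1)$. Since $\|R\|\le\gamma_n^{-1}$, Lemma 1 gives $n\|R^{1/2}(\hat\mu_p-\mu_{p,n})\|^2=O_p(\kappa_n)$. Expanding the square and using Equation 5,

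$$\tilde Q_n-Q_n=O_p\big(\sqrt{\kappa_nd_1}+\kappa_n\big)=o_p(d_2).$$

In particular, $\tilde Q_n=O_p(d_1)$. By Lemma 2(ii), with probability tending to one, $|\hat Q_n-\tilde Q_n|\le2\delta\tilde Q_n=O_p(\kappa_nd_1)$. Therefore

$$\hat Q_n-Q_n=o_p(d_2).\tag{7}$$

*Step 2: passing to Gaussian vectors.* Apply Lemma 3 to $u_i=(nd_2)^{-1/2}R^{1/2}\xi_i$, for which $\|\sum_iu_i\|^2=Q_n/d_2$. The operator $A=R\Sigma_p/d_2$ has eigenvalues

$$\alpha_j=\frac1{d_2}\,\frac{\lambda_j}{\lambda_j+\gamma_n},\qquad\text{with}\quad\sum_j\alpha_j^2=1,\quad\sum_j\alpha_j=\frac{d_1}{d_2}.$$

Moreover, $\beta=n\mathbb E\|u_1\|^4\le\kappa_n^2\,\mathbb E\|\xi\|^4/d_2^2\to0$. Thus, for every real $t$,

$$\mathbb E\exp(\mathrm itQ_n/d_2)-\mathbb E\exp\Big(\mathrm it\sum_j\alpha_jW_j^2\Big)\to0.\tag{8}$$

For fixed $\gamma$, neither $d_2$ nor $\alpha_j$ depends on $n$. Equations 7 and 8 then prove Theorem 1.

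In Theorem 2, each positive $\lambda_j$ satisfies $\lambda_j/(\lambda_j+\gamma_n)\to1$. Hence $d_2\to\infty$ and $\max_j\alpha_j\le1/d_2\to0$. As $x\to0$, we have $\mathbb Ee^{\mathrm ix(W_1^2-1)}=\exp\{-x^2+O(|x|^3)\}$. Multiplying Equation 8 by $e^{-\mathrm itd_1/d_2}$ gives

$$\mathbb E\exp\Big(\mathrm it\,\frac{Q_n-d_1}{d_2}\Big)=\exp\big\{-t^2+O(|t|^3/d_2)\big\}+o(1)\to e^{-t^2}.$$

So $(Q_n-d_1)/d_2\xrightarrow{d}\mathcal N(0,2)$. Equations 6 and 7 and Slutsky's lemma prove Theorem 2. □

### A.3 Proof of Proposition 1

*Proof:* Let $\mathbb P(X=j)=p_j=1/\{(j+1)(j+2)\}$ for $j=0,1,\dots$. On these integers take $k(x,x')=\mathbf 1\{x=x'\}$, which is bounded and integrally strictly positive definite. Let $\mathcal M_\theta(x)=\theta\mathbf 1\{x=0\}$, with $\Theta=[-1,1]$ and $\theta_0=0$. Given $X=j$, let

$$Y=\varepsilon=j^42^{j/4}(2^{-j}-U),\qquad U\sim\text{Bernoulli}(2^{-j}).$$

Then $H_0$ holds. For $1\le\nu<4$, we have $\mathbb E|\varepsilon|^\nu\le2\sum_jj^{4\nu}2^{-j(1-\nu/4)}<\infty$.

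Once $X=0$ has been observed, least squares gives $\hat\theta=0$, and $\hat\phi=\phi=k(X,\cdot)\mathbf 1\{X\ge1\}$. Both covariance operators are diagonal, with entries

$$\lambda_j=p_jj^82^{-j/2}(1-2^{-j}),\qquad\hat\lambda_j=\mathbb E_n(\varepsilon^2\mathbf 1\{X=j\}),\qquad j\ge1.$$

All these $\lambda_j$ are positive and $\sum_j\lambda_j^{1/2}<\infty$, so Assumptions 1.1–1.4 hold.

Take $\gamma_n=n^{-1/2}(\log_2n)^2$ and $J=\lceil2\log_2n\rceil$. Then

$$d_1\le J+\gamma_n^{-1}\sum_{j>J}\lambda_j=O(\log n),$$

which gives Equation 3. By Jensen's inequality, $\sum_j\hat\lambda_j/(\hat\lambda_j+\gamma_n)$ has mean at most $d_1$. Hence $\hat d_2\le\hat d_1=O_p(\log n)$.

Now let $n=2^j$, and let $\hat p_j$ be the sample frequency of $X=j$. Since $np_j\to\infty$, we have $\hat p_j/p_j\to1$ in probability. With probability at least $1-p_j$, no observation has both $X=j$ and $U=1$. On that event all residuals with $X=j$ equal $j^42^{-3j/4}$, and $\hat\lambda_j\le\gamma_n$ for large $j$. Keeping only the $j$-th coordinate,

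$$\hat Q_n\ge\frac{n\big(\hat p_jj^42^{-3j/4}\big)^2}{2\gamma_n}=\frac{j^6\hat p_j^2}{2}=\Big(\frac12+o_p(1)\Big)j^2.$$

Since $\hat d_2\le\hat d_1=O_p(j)$, it follows that $\hat T_n(\gamma_n)\to\infty$ in probability along $n=2^j$. □

## Appendix B. Auxiliary Lemmas

### B.1 Perturbation of the Covariance Operator

**Lemma 2.** Let $S$ and $\hat S$ be positive semidefinite trace-class operators, and let $\gamma>0$. Put $R=(S+\gamma I)^{-1}$ and $d_r=d_r(S,\gamma)$, and define $\hat R$ and $\hat d_r$ from $\hat S$ in the same way. Let $\delta=\|\hat S-S\|_*/\gamma$.

(i) $|\hat d_2-d_2|\le\delta$ and $|\hat d_1-d_1|\le\delta(1+\hat d_2+d_2)$.

(ii) If $\delta\le1/2$, then $|\langle f,\hat Rf\rangle-\langle f,Rf\rangle|\le2\delta\langle f,Rf\rangle$ for all $f\in\mathcal H$.

*Proof:* Let $C=SR=I-\gamma R$. Then $0\preceq C\preceq I$, $d_1=\operatorname{Tr}C$ and $d_2=\|C\|_{HS}$, and likewise for $\hat C=I-\gamma\hat R$. With $D=(\hat S-S)/\gamma$, the identity $R-\hat R=\hat R(\hat S-S)R$ becomes

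$$\hat C-C=(I-\hat C)D(I-C)=D-\hat CD-(I-\hat C)DC.$$

The middle expression has Hilbert–Schmidt norm at most $\delta$. The three terms on the right have traces at most $\delta$, $\delta\hat d_2$ and $\delta d_2$ in absolute value. This proves (i).

For (ii), note that $\pm(\hat S-S)\preceq\delta\gamma I\preceq\delta(S+\gamma I)$. Thus $\hat S+\gamma I$ lies between $(1-\delta)(S+\gamma I)$ and $(1+\delta)(S+\gamma I)$. Inverting gives $(1+\delta)^{-1}R\preceq\hat R\preceq(1-\delta)^{-1}R$, and both factors are within $2\delta$ of one. □

### B.2 Gaussian Replacement

**Lemma 3.** Let $u_1,\dots,u_n$ be i.i.d. centered elements of $\mathcal H$ with $\beta:=n\mathbb E\|u_1\|^4\le1$. Suppose that $A=n\mathbb E(u_1\otimes u_1)$ satisfies $\|A\|_{HS}=1$, and let $\{\alpha_j\}$ be its eigenvalues. Then, for all real $t$,

$$\Big|\mathbb E\exp\Big(\mathrm it\big\|\textstyle\sum_iu_i\big\|^2\Big)-\mathbb E\exp\Big(\mathrm it\sum_j\alpha_jW_j^2\Big)\Big|\le12(t^2+|t|^3)\sqrt\beta.$$

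*Proof:* Let $v_i=n^{-1/2}\sum_j\alpha_j^{1/2}W_{ij}e_j$. Here $\{e_j\}$ are orthonormal eigenvectors of $A$, and the $W_{ij}$ are standard normal, independent of each other and of the $u_i$. Then $v_i$ has the same mean and covariance as $u_i$, and $\|\sum_iv_i\|^2$ is distributed as $\sum_j\alpha_jW_j^2$. Since $\mathbb E(W_{ij}^2W_{il}^2)\le3$,

$$\mathbb E\|v_i\|^4\le3(\mathbb E\|v_i\|^2)^2=3(\mathbb E\|u_i\|^2)^2\le3\beta/n.$$

Fix $i$. Let $s=\sum_{l<i}u_l+\sum_{l>i}v_l$, and let $z$ be either $u_i$ or $v_i$. Write

$$\|s+z\|^2=\|s\|^2+a+b,\qquad a=2\langle s,z\rangle,\quad b=\|z\|^2.$$

For real $x$ and $y$,

$$e^{\mathrm i(x+y)}-\Big(1+\mathrm ix-\frac{x^2}2+\mathrm iy\Big)=\Big(e^{\mathrm ix}-1-\mathrm ix+\frac{x^2}2\Big)+\mathrm iy(e^{\mathrm ix}-1)+e^{\mathrm ix}(e^{\mathrm iy}-1-\mathrm iy).$$

Taking $x=ta$ and $y=tb$ gives

$$\Big|e^{\mathrm it\|s+z\|^2}-e^{\mathrm it\|s\|^2}\Big(1+\mathrm ita-\frac{t^2a^2}2+\mathrm itb\Big)\Big|\le\frac{|ta|^3}6+t^2|a|b+\frac{t^2b^2}2.\tag{9}$$

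Given $s$, the means of $a$, $a^2$ and $b$ depend only on the mean and covariance of $z$. The subtracted term therefore has the same expectation for $z=u_i$ and for $z=v_i$.

It remains to bound the right side of Equation 9. Given $z$, the variable $\langle s,z\rangle$ is a sum of independent centered terms with total variance at most $\langle z,Az\rangle\le\|z\|^2$. The fourth moment of such a sum is at most three times the squared variance plus the sum of the individual fourth moments. Hence

$$\mathbb E(\langle s,z\rangle^4\mid z)\le3\|z\|^4+3\beta\|z\|^4\le6\|z\|^4.$$

Together with $\mathbb E\langle z,Az\rangle=\|A\|_{HS}^2/n=1/n$, this gives

$$\mathbb Ea^2\le4/n,\qquad\mathbb Eb^2\le3\beta/n,\qquad\mathbb Ea^4\le288\beta/n.$$

By the Cauchy–Schwarz inequality, $\mathbb E|a|^3\le34\sqrt\beta/n$ and $\mathbb E(|a|b)\le\sqrt{12\beta}/n$. The right side of Equation 9 thus has mean at most $6(t^2+|t|^3)\sqrt\beta/n$. Exchanging $u_i$ for $v_i$ changes the characteristic function by at most twice this amount. Summing over $i$ completes the proof. □

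### B.3 A Bound for Nonlinear Models

**Lemma 4.** Under $H_0$ and Assumptions 1 and 2, there is a constant $c$ such that, for all $n$ and all $\tau>0$ not exceeding the radius of $\Theta_0$,

$$\mathbb E\sup_{\|\theta-\theta_0\|<\tau}\big\|\mathbb E_n\{\varepsilon(g(\theta)-g)\}\big\|\le c\sqrt{\tau/n}.$$

*Proof:* Let $\sigma_i$ be independent uniform signs, independent of the data. We use two textbook inequalities.

(a) For a class of centered functions, $\mathbb E\sup_f|\sum_if(Z_i)|\le2\,\mathbb E\sup_f|\sum_i\sigma_if(Z_i)|$ (van der Vaart & Wellner, 1996, Lemma 2.3.1).

(b) For $N$ vectors $x\in\mathbb R^n$ of norm at most $r$, $\mathbb E\max_x|\sum_i\sigma_ix_i|\le r\sqrt{2\log(2N)}$ (Boucheron et al., 2013, Section 2.5).

Let $f_\theta$ be one coordinate of $\varepsilon(g(\theta)-g)$. It is centered under $H_0$. It is also continuous in $\theta$, so the suprema are measurable. On $\Theta_0$, the norm $\|g(\theta)-g(\theta')\|$ is bounded both by $2G$ and by $h\|\theta-\theta'\|$. Multiplying the two bounds,

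$$|f_\theta-f_{\theta'}|^2\le L\|\theta-\theta'\|,\qquad L=2V^2h,\quad\mathbb EL<\infty.$$

Obtain $\theta^{(m)}$ from $\theta$ by rounding each coordinate of $\theta-\theta_0$ toward zero to a multiple of $\tau2^{-m}$. Then $\theta^{(m)}\in\Theta_0$, $\theta^{(0)}=\theta_0$, and

$$f_\theta=\sum_{m\ge1}\big(f_{\theta^{(m)}}-f_{\theta^{(m-1)}}\big).$$

The $m$-th difference is determined by $\theta^{(m)}$, which takes at most $N_m=2^{(m+1)q}$ values. Its square is at most $L\sqrt q\,\tau2^{-m}$. Apply (a), then (b) to each difference conditionally on the data, and then Jensen's inequality:

$$\mathbb E\sup_\theta\Big|\sum_if_\theta(Z_i)\Big|\le2\big(n\tau\sqrt q\;\mathbb EL\big)^{1/2}\sum_{m\ge1}2^{-m/2}\sqrt{2\log(2N_m)}.$$

The series converges. Dividing by $n$ and summing over the $q$ coordinates gives the claim. □
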